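\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Xc}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Tight Margin-Based Generalization Bounds for Voting Classifiers\\ at All Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a margin-based generalization bound for voting classifiers that remains tight however large the number of samples $n$ is. For a base class of VC-dimension $d$ and dual VC-dimension $d^*$, the familiar complexity term $d\ln(n)/\theta^2$ at margin $\theta$ is replaced by $d\min\{\ln n,d^*\}/\theta^2+d\ln(n)/\theta$. The bound covers every value of the empirical margin error. It is optimal up to universal constants whenever each of $d,d^*$ is at least logarithmic in the other and in $1/\theta$. For every infinite VC class closed under negation, it shows that the large-sample rate is $\ln(n)/(\theta n)$, and never $\ln(n)/(\theta^2n)$. The main tool is a new theorem on $\eps$-nets: although a net may need $(d/\eps)\ln(1/\eps)$ points, it can be described at essentially the cost of $d/\eps$ points.
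\end{abstract}

\section{Introduction}

Boosting algorithms such as AdaBoost~\cite{FS97} predict by a weighted vote among simple hypotheses. The best known explanation of why such votes generalize is margin theory~\cite{SFBL98}, which says that a vote is reliable if it is won clearly on most training points. In this paper we ask how reliable it is when the base class stays fixed and the amount of data grows.

Let $\Hc\subseteq\{-1,+1\}^\Xc$ be a base class, and let $\Cc(\Hc)$ be the set of \emph{voting classifiers}, that is, finite convex combinations of hypotheses in $\Hc$. The \emph{margin} of $f\in\Cc(\Hc)$ on a labeled point $(x,y)$ is $yf(x)$. For a distribution $\Dc$ over $\Xc\times\{-1,+1\}$ and a training set $S\sim\Dc^n$, write
\[
\Lc_\Dc(f)=\Pr_{(x,y)\sim\Dc}[yf(x)\le0],\qquad \Lc_S^\theta(f)=\Pr_{(x,y)\sim S}[yf(x)\le\theta].
\]
A margin bound controls $\Lc_\Dc(f)$ in terms of $\tau=\Lc^\theta_S(f)$, for all $f$ at once.

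For finite $\Hc$, the bounds of~\cite{SFBL98,Bre99,GZ13} were sharpened by Larsen and Schalburg~\cite{LS25b}. Omitting the failure probability and writing $d=\ln|\Hc|$, they proved
\begin{equation}\label{eq:old}
\Lc_\Dc(f)\le\tau+C\left(\sqrt{\frac{\tau\, d\ln(e/\tau)}{\theta^2n}}+\frac{d\ln(\theta^2n/d)}{\theta^2n}\right).
\end{equation}
For classes of VC-dimension $d$, H\o gsgaard and Larsen~\cite{HL25} obtained~\eqref{eq:old} with larger logarithmic factors, and H\o gsgaard~\cite{Hog26} recently obtained it exactly for $\tau=0$.

These results match known lower bounds~\cite{GKLMN19,GKL20,HLR23}, but only while $n$ is at most doubly exponential in $d$. The hard base classes have to grow with the sample. Larsen and Schalburg point out this exception. For a finite class it is natural to set it aside, since only finitely many sign patterns can occur and the logarithm must eventually disappear. For an infinite class, such as halfspaces or decision trees over real features, the exception contains the limit $n\to\infty$, and the correct dependence on the margin there was not known.

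\subsection*{Our Contribution}

We determine the optimal bound with no upper limit on $n$. It involves one more parameter. The \emph{dual VC-dimension} $d^*$ of $\Hc$ is the largest $s$ for which there are $h_1,\dots,h_s\in\Hc$ such that $(h_1(x),\dots,h_s(x))$ takes all $2^s$ values as $x$ ranges over $\Xc$. One always has $d^*<2^{d+1}$~\cite{Ass83}, and for halfspaces $d^*\le d$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(u,\theta)=\frac{d\min\{u,d^*\}}{\theta^2}+\frac{d\,u}{\theta}.
\end{equation}
Throughout, $c,C>0$ are universal constants whose values may change between occurrences.

\begin{theorem}\label{thm:main}
Let $\Hc$ have VC-dimension at most $d$ and dual VC-dimension at most $d^*$, where $d,d^*\ge1$. For every distribution $\Dc$ and $0<\delta<1$, with probability at least $1-\delta$ over $S\sim\Dc^n$, all $f\in\Cc(\Hc)$ and all $\theta\in[\sqrt{d/n},1]$ satisfy
\[
\Lc_\Dc(f)\le\tau+C\left(\sqrt{\tau\cdot\frac{\Lambda(u,\theta)+\ln(e/\delta)}{n}}+\frac{\Lambda(u,\theta)+\ln(e/\delta)}{n}\right),
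\]
where $\tau=\Lc_S^\theta(f)$ and $u=\ln\big(e\min\{1/\tau,\ \theta^2n/d\}\big)$.
\end{theorem}

Since $\Lambda(u,\theta)\le2du/\theta^2$, Theorem~\ref{thm:main} contains~\eqref{eq:old} and its extension to VC classes, which was left open in~\cite{LS25b}. Its main content lies beyond that. The logarithm multiplies $1/\theta^2$ only until it reaches $d^*$, and once $u\ge d^*/\theta$ the complexity term is smaller than in~\eqref{eq:old} by a factor of order $1/\theta$.

For example, AdaBoost with a $\gamma$-weak learner reaches $\Lc_S^{\gamma/2}(f)=0$ after $\gamma^{-2}\ln n$ rounds (see~\cite{Hog26}). With halfspaces in $\R^p$ as the base class and constant $\delta$, its error is therefore $O\big((p^2/\gamma^2+p\ln(n)/\gamma)/n\big)$.

Both terms of $\Lambda$ are necessary.

\begin{theorem}\label{thm:lower}
Let $0<\theta\le c$ and $0\le\tau\le c$. Let $d\ge C\ln(d^*/\theta)$, $d^*\ge C\ln(d/\theta)$ and $n\ge Cd/\theta^2$ be positive integers, and define $u$ as in Theorem~\ref{thm:main}. There are a class $\Hc$ of VC-dimension at most $d$ and dual VC-dimension at most $d^*$, and a distribution $\Dc$, such that with probability at least $1/2$ over $S\sim\Dc^n$, some $f\in\Cc(\Hc)$ has $\Lc_S^\theta(f)\le\tau$ and
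\[
\Lc_\Dc(f)\ge\tau+c\left(\sqrt{\frac{\tau\Lambda(u,\theta)}{n}}+\frac{\Lambda(u,\theta)}{n}\right).
\]
\end{theorem}

The linear dependence on $1/\theta$ also holds class by class. Let
\[
\Err_\Hc(\theta,n)=\sup_\Dc\ \E_{S\sim\Dc^n}\Big[\sup\{\Lc_\Dc(f): f\in\Cc(\Hc),\ \Lc_S^\theta(f)=0\}\Big],
\]
with $\sup\emptyset=0$. Let $V_\gamma$ be the $\gamma$-VC dimension of~\cite{AGHM21}: the largest number of points on which every labeling is realized by some $f\in\Cc(\Hc)$ with all margins at least $\gamma$.

\begin{theorem}\label{thm:every}
Let $\Hc$ be infinite and closed under negation, with finite VC-dimension $d$ and dual VC-dimension $d^*$. For $0<\theta\le c$ and $n\ge Cd/\theta^2$,
\[
c\left(V_{2\theta}+\frac{\ln n}{\theta}\right)\ \le\ n\cdot\Err_\Hc(\theta,n)\ \le\ C\left(dd^*\ln^7(1/\theta)\,V_{c\theta}+\frac{d\ln n}{\theta}\right).
\]
In particular, for all large enough $n$, we have $\Err_\Hc(\theta,n)=\Theta(\ln(n)/(\theta n))$ with constants depending only on $d$.
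\end{theorem}

Our upper bounds rest on a result about $\eps$-nets. Given a family $\Ec$ of subsets of a set $X$ and a distribution $\nu$ on $X$, a set $T\subseteq X$ is an \emph{$\eps$-net for $\nu$} if it meets every $E\in\Ec$ with $\nu(E)>\eps$.

\begin{theorem}\label{thm:net}
Let $\Ec\ni\emptyset$ be a family of subsets of a finite set $X$, of VC-dimension at most $d$ and dual VC-dimension at most $d^*$, where $d,d^*\ge1$. Let $\nu_1,\dots,\nu_M$ and $w$ be distributions on $X$ with $\nu_j\le e^uw$ pointwise for all $j$, and let $0<\eps\le1/2$. Then a single set $T\subseteq X$ of size at most $Cd/\eps^2$ is an $\eps$-net for at least
\[
M\exp\left(-C\,\frac{du+dd^*\ln^7(1/\eps)}{\eps}\right)
\]
of the distributions $\nu_j$.
\end{theorem}

The classical $\eps$-net theorem gives the exponent $(du/\eps)\ln(1/\eps)$, and its logarithm cannot be removed from the \emph{size} of a net~\cite{KPW92}. Theorem~\ref{thm:net} removes it from the coefficient of $u$. This is what makes our upper and lower bounds meet.

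\subsection*{Other Related Work}

For constant $\tau$, Theorem~\ref{thm:main} reduces to the Rademacher bound of Koltchinskii and Panchenko~\cite{KP02}. Learners that take a majority of several voting classifiers avoid the logarithm altogether and reach error $O(d/(\gamma^2n))$~\cite{LR22}, or even $O(V_{c\gamma}/n)$~\cite{CLZ26}. Our results concern all large-margin voting classifiers, for which the logarithm is unavoidable.

It is known that $V_\gamma=O(d/\gamma^2)$~\cite{CLZ26}, and that $V_\gamma=O_d(\gamma^{-2+2/(d+1)})$~\cite{AGHM21}. The latter shows that Theorem~\ref{thm:lower} needs some lower bound on $d$ in terms of $\theta$. Bounds through the fat-shattering dimension, as used in~\cite{HL25}, multiply such a dimension by at least one logarithm of the sample size, whereas in Theorem~\ref{thm:every} the two are added. Aiyer et al.~\cite{AMMSW26} prove $O(\ln n)$ entropy bounds for general real-valued classes, with constants depending on the scale and the dimension. An additive term of order $\ln(n)/\eps$ also appears in the space complexity of approximate orthogonal range counting in the plane~\cite{WY18}.

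Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:proof} derives Theorem~\ref{thm:main} from three lemmas. The remaining proofs follow the conclusion.

\section{Proof Overview}\label{sec:overview}

This section is informal, and we begin with the case $\tau=0$.

\subsubsection*{Counting Error Sets}
Suppose $f$ errs on a set $A$ of probability $e^{-u}$. A fixed set of this size receives about $ne^{-u}$ training points, so a classifier with small margins on most of $A$ is exposed by the sample. We may therefore union bound over a maximal list of pairs $(f_j,A_j)$ in which no classifier has small margins on most of an earlier error set. If every such list has length at most $e^\Phi$, the error is $O(\Phi/n)$.

\subsubsection*{Recovering the Known Bound}
A sample of $m\approx d/\theta^2$ points from $A_j$ estimates the margins of every voting classifier on $A_j$. Such a sample essentially identifies $j$. A random $m$-tuple lands in $A_j$ with probability $e^{-um}$, so each point costs $u$, and $\Phi=O(du/\theta^2)$.

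\subsubsection*{Our Key Improvements}
Our first step is to replace the sample by a $\theta$-net, which is much smaller. A net lets us round every base hypothesis to one of $(1/\theta)^{O(d)}$ representatives, and this changes each voting classifier by $O(\theta)$ on average over $A_j$. It remains to describe a vote among the representatives. By the dual VC-dimension, $O(d^*/\theta^2)$ voters approximate it at all points at once, as in~\cite{MY16}. The cost of this second part does not depend on $u$.

A net has about $(d/\theta)\ln(1/\theta)$ points, so this argument loses a factor $\ln(1/\theta)$. Our second step makes the points cheaper. Let $J$ be a random index and $x$ a random point of $A_J$. The cost of $x$ is the mutual information $I(J;x)\le u$. We reveal a constant number of messages about $J$, each of cost about $du/\theta$, until no further such message says much about $x$. We then draw $O(d/\theta)$ points of $A_J$, without revealing them, and draw a point $y$ from the posterior law of $x$ given these points and a little side information. By the stopping rule, $y$ costs a small fraction of $u$. By a symmetry argument, every set that is heavy for $x$ is still fairly heavy for $y$. So it suffices to find a somewhat finer net made of much cheaper points. After $O(\ln\ln(1/\theta))$ rounds, the points are cheap enough to absorb the logarithm.

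For $\tau>0$, we cover the small-margin points of each $f$ by \emph{containers} of geometrically decreasing size, taken from small families. We union bound over the containers and apply the contraction inequality inside each. This division of labor between a union bound and Rademacher complexity follows Larsen and Schalburg~\cite{LS25a,LS25b}, who union bound over discretized classifiers instead.

\section{Main Proof}\label{sec:proof}

\subsection{Preliminaries}\label{sec:prelim}

We write $\nu(g)$ for the mean of a function $g$ under $\nu$, and we make the customary measurability assumptions. The function $\Lambda$ increases in $u$ and decreases in $\theta$, and
\begin{equation}\label{eq:scale}
\Lambda(au,\theta/b)\le ab^2\Lambda(u,\theta)\qquad\text{for }a,b\ge1.
\end{equation}

\subsubsection*{Standard Facts}
In (F1)--(F3), consider a family of sets of VC-dimension at most $D\ge1$ and a distribution $\mu$ on its ground set.
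\begin{enumerate}
\item[(F1)] (Sauer--Shelah.) The family has at most $(m+1)^D$ traces on $m$ points, and at most $(em/D)^D$ if $m\ge D$. Hence a fixed Boolean combination of two hypotheses from $\Hc$ gives a class of VC-dimension $O(d)$ and dual VC-dimension $O(d^*)$.
\item[(F2)] (Nets~\cite{HW87,BEHW89}.) For $\eps\le1/2$, a sample of at least $C(D\ln(1/\eps)+\ln(1/\delta))/\eps$ independent points from $\mu$ is an $\eps$-net with probability at least $1-\delta$.
\item[(F3)] (Relative approximations~\cite{LLS01,HS11}.) For $p,\eta\in(0,1/2]$, there are $\lceil CD\ln(1/p)/(\eta^2p)\rceil$ points whose empirical distribution $\hat\mu$ satisfies $|\hat\mu(R)-\mu(R)|\le\eta(\mu(R)+p)$ for every set $R$ in the family.
\item[(F4)] (Rademacher complexity~\cite{Hau95,LT91}.) For an $L$-Lipschitz $\phi$, any points $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$, we have $\E\sup_{f\in\Cc(\Hc)}\sum_i\sigma_i\phi(f(x_i))\le CL\sqrt{dm}$.
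\item[(F5)] (Change of measure.) If $Q(G)\ge1/2$ for an event $G$, then $P(G)\ge\frac14e^{-2\KL(Q\|P)}$. This follows from $\KL(Q\|P)\ge Q(G)\ln(1/P(G))-\ln2$.
\end{enumerate}

\subsubsection*{Statement Reduction}
We absorb the labels by replacing each $h$ with $(x,y)\mapsto yh(x)$, so that the value of $f$ at a point is its margin. The VC-dimension is unchanged. The dual class becomes a union of two classes of VC-dimension at most $d^*$, so it has VC-dimension at most $2d^*+1$. This only affects constants.

Next we introduce a ghost sample. Draw $n$ pairs of independent points from $\Dc$. Let $X$ be the resulting set of $2n$ points, with repeated points treated as distinct. In each pair, a fair coin sends one point to $S$ and the other to $S'$. Then $S$ and $S'$ are independent samples from $\Dc^n$. For a fixed $f$, the median of a binomial distribution gives $\Lc^0_{S'}(f)\ge\Lc_\Dc(f)-1/n$ with probability at least $1/2$. Hence, for any bound $B(f,S)$,
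\begin{equation}\label{eq:ghost}
\Pr\big[\exists f:\Lc_\Dc(f)>B(f,S)+1/n\big]\le2\Pr\big[\exists f:\Lc^0_{S'}(f)>B(f,S)\big].
\end{equation}
From now on $X$ is fixed, $\Hc$ is restricted to $X$, and only the coins are random. For $Y\subseteq X$, let $N_Y^t(f)=|\{x\in Y:f(x)\le t\}|$.

\subsubsection*{Splitting into Smaller Tasks}
The lists from Section~\ref{sec:overview} are formalized as follows. The notion is close to the convexified packing of~\cite{AMST04}.

\begin{definition}
Fix a $1$-Lipschitz $\psi:\R\to\R$. A sequence $(f_1,\nu_1),\dots,(f_M,\nu_M)$ of voting classifiers and distributions on $X$ is \emph{$(u,\gamma)$-separated} if, for some distribution $w$ on $X$ and some $a\in\R$,
\[
\nu_j\le e^uw\ \text{ and }\ \nu_j(\psi\circ f_j)\le a\ \text{ for all }j,\qquad \nu_j(\psi\circ f_i)>a+\gamma\ \text{ for all }i<j.
\]
Let $\Phi_\psi(u,\gamma)$ be the logarithm of the largest possible $M$.
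\end{definition}

Subsequences of separated sequences are separated. The following bound is proved in Section~\ref{sec:packing}, using Theorem~\ref{thm:net}.

\begin{lemma}\label{lem:packing}
For every $1$-Lipschitz $\psi$, $u\ge1$ and $0<\gamma\le1$, we have $\Phi_\psi(u,\gamma)\le C\Lambda(u,\gamma)$.
\end{lemma}

The next two lemmas treat one margin $\theta\in(0,1]$ and one real level $k\in[1,2n]$ at a time. The first determines the number of small margins up to a constant factor, and the second gives the fine bound. Both are proved in Section~\ref{sec:containers}.

\begin{lemma}\label{lem:const}
Let $\psi(z)=\min\{\theta/2,\max\{0,z-\theta/2\}\}$. With probability at least $1-\exp\big(\Phi_\psi(\ln(8n/k),\theta/8)-k/32\big)$, every $f\in\Cc(\Hc)$ with $N_X^{\theta/2}(f)\ge k$ has $N_S^\theta(f)\ge k/8$.
\end{lemma}

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta$, every $f\in\Cc(\Hc)$ with $N_X^{\theta/2}(f)\le k$ has
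\[
N_{S'}^0(f)\le N_S^\theta(f)+C\sqrt{k\big(\Lambda(\ln(8n/k),\theta)+\ln(e/\delta)\big)}.
\]
\end{lemma}

\subsection{Proof}

We now prove Theorem~\ref{thm:main}. Put $\ell=\ln(e/\delta)$. For integers $i,j\ge0$, let
\[
\theta_i=2^{-i},\qquad k_j=2n\cdot2^{-j},\qquad \Lambda_{ij}=\Lambda(j+2,\theta_i),\qquad \delta_{ij}=\delta2^{-i-j-4}.
\]
We have $\ln(8n/k_j)\le j+2$. Also $\Lambda_{ij}\ge i+j+3$, so $\ln(1/\delta_{ij})\le\Lambda_{ij}+\ell$. By Lemmas~\ref{lem:packing}--\ref{lem:dev} and a union bound, there is a universal $C_1\ge1$ such that, with probability at least $1-\delta/2$, the following hold for all $f$ and all $i,j$ with $k_j\ge1$:
\begin{enumerate}
\item[(a)] If $k_j\ge C_1(\Lambda_{ij}+\ell)$ and $N_X^{\theta_i/2}(f)\ge k_j$, then $N_S^{\theta_i}(f)\ge k_j/8$.
\item[(b)] If $N_X^{\theta_i/2}(f)\le k_j$, then $N^0_{S'}(f)\le N_S^{\theta_i}(f)+C_1\sqrt{k_j(\Lambda_{ij}+\ell)}$.
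\end{enumerate}

Assume this event and fix $f$ and $\theta$. Let $\tau$ and $u$ be as in the theorem, and write $\Lambda=\Lambda(u,\theta)$. Choose $i$ with $\theta_i\le\theta<2\theta_i$, so that $N_S^{\theta_i}(f)\le\tau n$. Put
\[
K=12C_1(\tau n+\Lambda+\ell),
\]
and let $j$ be the largest index with $k_j\ge\min\{K,2n\}$. Then $k_j\le2K$. Since $d/\theta^2\le n$, we also have $k_j\ge\max\{\tau n,d/\theta^2\}\ge1$. This gives $2^j\le2e^{u-1}$, hence $j+2\le3u$, and so $\Lambda_{ij}\le12\Lambda$ by~\eqref{eq:scale}.

We claim that $N_X^{\theta_i/2}(f)\le k_j$. This is trivial for $j=0$. For $j\ge1$ we have $k_j\ge K\ge C_1(\Lambda_{ij}+\ell)$ and $k_j/8>\tau n$, so the claim follows from (a). Now (b) yields
\[
n\Lc^0_{S'}(f)\le\tau n+C\sqrt{K(\Lambda+\ell)}\le\tau n+C\left(\sqrt{\tau n(\Lambda+\ell)}+\Lambda+\ell\right).
\]
This holds with probability at least $1-\delta/2$ for every $X$. Theorem~\ref{thm:main} follows from~\eqref{eq:ghost}. \qed

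\section{Conclusion}

The complexity term $du/\theta^2$ of margin theory is the right one as long as $u$ is at most the dual VC-dimension. The optimal term then stays at order $dd^*/\theta^2$ until $u$ reaches $d^*/\theta$, and afterwards it grows as $du/\theta$. Since $d^*<2^{d+1}$, a doubly exponential limit on the sample size, as in earlier lower bounds, is necessary.

Two questions about individual classes remain. One is which parameter between $1$ and $d$ gives the coefficient of $\ln(n)/(\theta n)$ in Theorem~\ref{thm:every}. The other is whether the logarithms in front of $V_{c\theta}$ can be removed.

\section{Nets with Little Information}\label{sec:net}

This section proves Theorem~\ref{thm:net}, and $X,\Ec,d,d^*$ are as in its statement. All random variables take finitely many values, and mutual information is measured in nats. The main step replaces a distribution by one that reveals less about a hidden index $J$, while keeping heavy sets heavy.

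\begin{lemma}\label{lem:smooth}
Let $J,Z$ be random variables, and let $\nu$ be a distribution on $X$ determined by $(J,Z)$. Suppose a point $x\sim\nu$ satisfies $I(J;x\mid Z)\le u$, and let $0<\eps\le1/2$. Then there are a random variable $Z'$ that determines $Z$, and a distribution $\nu'$ on $X$ determined by $(J,Z')$, such that:
\begin{enumerate}
\item[(i)] $I(J;Z'\mid Z)\le C(du+dd^*\ln^2(1/\eps))/\eps$;
\item[(ii)] a point $y\sim\nu'$ satisfies $I(J;y\mid Z')\le u/48$;
\item[(iii)] $\E\big[\max_{E\in\Ec}\big(\nu(E)-12\nu'(E)\big)\big]\le7\eps$.
\end{enumerate}
\end{lemma}

The first step of the proof is an information increment argument, as in~\cite{Tao06}. The last step uses a constant-accuracy net inside a small set, an idea familiar from optimal PAC learning~\cite{Sim15,Han16}.

\begin{proof}
Let $m=\lceil C_2d/\eps\rceil$ for a large constant $C_2$. Let $k=O(d^*\ln(1/\eps)/\eps)$ be the number of points in (F3) for $D=d^*$, $p=\eps$ and $\eta=1/2$. Put
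\[
B=mu+kd\ln(em/d)=O\big((du+dd^*\ln^2(1/\eps))/\eps\big).
\]

\emph{Step 1: choosing $Z'$.} Start with $Z'=Z$. A \emph{message} is a random variable $W$ that is independent of $x$ given $(J,Z')$ and satisfies $I(J;W\mid Z')\le B$. While some message has $I(x;W\mid Z')>u/48$, replace $Z'$ by $(Z',W)$. Throughout, $Z'$ is independent of $x$ given $(J,Z)$, so the chain rule gives
\[
I(x;Z'\mid Z)+I(x;J\mid Z')=I(x;J\mid Z)\le u.
\]
Each round increases the first term by more than $u/48$. There are thus at most $48$ rounds, and $I(J;Z'\mid Z)\le48B$, which is (i). At the end,
\begin{equation}\label{eq:sat}
I(x;J\mid Z')\le u,\qquad\text{and}\qquad I(x;W\mid Z')\le u/48\ \text{ for every message }W.
\end{equation}

\emph{Step 2: a game.} Consider all rules $\nu'$ that assign a distribution on $X$ to each value of $(J,Z')$ and satisfy (ii). They form a nonempty compact convex set, because mutual information is continuous and convex in the channel. An opponent assigns to each value of $(J,Z')$ a distribution on $\Ec$. Let $g(z)$ be the probability that the opponent's set contains $z\in X$, so that the function $g$ is determined by $(J,Z')$.

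The payoff $\E[\nu(g)-12\nu'(g)]$ is affine in each player's choice, and its maximum over the opponent's choices is the left side of (iii). By the minimax theorem, it suffices to fix the opponent's choice and find $\nu'$ that satisfies (ii) and has payoff at most $7\eps$.

\emph{Step 3: the response.} Apply (F3) to the dual family, whose ground set is $\Ec$. We obtain sets $E_1,\dots,E_k\in\Ec$, determined by $(J,Z')$, such that $\hat g=\frac1k\sum_i1_{E_i}$ satisfies $|\hat g-g|\le(g+\eps)/2$ everywhere. That is,
\begin{equation}\label{eq:ghat}
g\le2\hat g+\eps\qquad\text{and}\qquad\hat g\le(3g+\eps)/2.
\end{equation}
Draw a fresh sample $T\sim\nu^m$, and let
\[
W=(T,\ E_1\cap T,\ \dots,\ E_k\cap T).
\]
The points of $T$ are independent given $(J,Z')$, so $I(J;T\mid Z')\le mu$ by~\eqref{eq:sat}. Given $T$, the $k$ traces take at most $(em/d)^{kd}$ values. Hence $W$ is a message.

Let $\tilde J$ be a conditionally independent copy of $J$ given $(Z',W)$. Let $\tilde\nu$ and $\tilde E_1,\dots,\tilde E_k$ be the objects determined by $(\tilde J,Z')$. Draw $y\sim\tilde\nu$, and define $\nu'$ as the conditional law of $y$ given $(J,Z')$. The point $y$ is independent of $J$ given $(Z',W)$, and $(y,Z',W)$ has the same law as $(x,Z',W)$. Therefore
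\[
I(J;y\mid Z')\le I(W;y\mid Z')=I(W;x\mid Z')\le u/48,
\]
which is (ii).

\emph{Step 4: the payoff.} Condition on $(J,Z')$ and consider an $i$ with $\nu(E_i)\ge\eps$. With probability at least $3/4$, at least $C_2d/2$ of the draws in $T$ land in $E_i$, and these draws are independent samples from $\nu(\cdot\mid E_i)$. Apply (F2) with accuracy $1/2$ to the complements of the sets in $\Ec$. If $C_2$ is large, then with probability at least $1/2$ over $T$, every $E\in\Ec$ containing $E_i\cap T$ has $\nu(E)\ge\nu(E_i)/2$.

Since $\tilde J$ is consistent with $W$, we have $\tilde E_i\cap T=E_i\cap T$ almost surely. So the last statement applies to $E=\tilde E_i$. Including the trivial case $\nu(E_i)<\eps$, we get
\[
\E[\nu(\tilde E_i)]\ge\big(\E[\nu(E_i)]-\eps\big)/4.
\]
Exchanging $J$ and $\tilde J$ preserves the law of $(J,\tilde J,Z')$, and hence
\[
\E[\nu(\tilde E_i)]=\E[\tilde\nu(E_i)]=\Pr[y\in E_i]=\E[\nu'(E_i)].
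\]
Averaging over $i$ gives $\E[\nu(\hat g)]\le4\E[\nu'(\hat g)]+\eps$. With~\eqref{eq:ghat},
\[
\E[\nu(g)]\le8\E[\nu'(\hat g)]+3\eps\le12\E[\nu'(g)]+7\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $J$ be uniform on $\{1,\dots,M\}$, let $Z_0$ be constant, and let $\nu^{(0)}=\nu_J$. A point $x\sim\nu_J$ has $I(J;x)\le\E[\KL(\nu_J\|w)]\le u$. Put
\[
t=\lceil\log_2\ln(e/\eps)\rceil,\qquad u_s=48^{-s}u,\qquad\eps_s=24^{-s}\eps/60.
\]
For $s=0,\dots,t-1$, apply Lemma~\ref{lem:smooth} to $(Z_s,\nu^{(s)})$ with parameters $u_s,\eps_s$, and call the result $(Z_{s+1},\nu^{(s+1)})$. Finally, let $T$ consist of $m=\lceil Cd\ln(1/\eps_t)/\eps_t\rceil$ independent points from $\nu^{(t)}$. Since $24^t=O(\ln^5(1/\eps))$, we have $\ln(1/\eps_t)=O(\ln(1/\eps))$ and $m=O(d/\eps^2)$.

We first bound the information in $T$. By the chain rule, and since $2^t\ge\ln(1/\eps)$,
\begin{align*}
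I(J;T)&\le\sum_{s<t}I(J;Z_{s+1}\mid Z_s)+mu_t\\
&\le C\sum_{s<t}\frac{2^{-s}du+24^sdd^*\ln^2(1/\eps)}{\eps}+C\,\frac{2^{-t}du\ln(1/\eps)}{\eps}
\ \le\ C\,\frac{du+dd^*\ln^7(1/\eps)}{\eps}.
\end{align*}

Next we show that $T$ is likely to be a net. Let $\miss(\nu)$ be the largest value of $\nu(E)$ over $E\in\Ec$ disjoint from $T$, and let $\Delta_s=\max_{E\in\Ec}(\nu^{(s)}(E)-12\nu^{(s+1)}(E))$. Then
\[
\miss(\nu_J)\le12^t\miss(\nu^{(t)})+\sum_{s<t}12^s\Delta_s.
\]
By (F2) with failure probability $\eps_t$, we have $\E[\miss(\nu^{(t)})]\le2\eps_t$, and by (iii) we have $\E[\Delta_s]\le7\eps_s$. So $\E[\miss(\nu_J)]\le(2+14)\eps/60<\eps/2$. By Markov's inequality, $T$ is an $\eps$-net for $\nu_J$ with probability at least $1/2$.

By (F5), the same event has probability at least $\frac14e^{-2I(J;T)}$ when $J$ and $T$ are drawn independently from their marginals. Some value of $T$ is therefore an $\eps$-net for at least this fraction of the distributions.
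\end{proof}

\section{Bounding Separated Sequences}\label{sec:packing}

We begin with the counting argument behind the known bound.

\begin{lemma}\label{lem:sample}
Suppose that for every distribution $\nu$ on $X$, with probability at least $1/2$, the empirical means over a sample from $\nu^m$ are within $\gamma/2$ of $\nu(\psi\circ f)$ for all $f\in\Cc(\Hc)$. Then $\Phi_\psi(u,\gamma)\le um+\ln2$.
\end{lemma}

\begin{proof}
Take a $(u,\gamma)$-separated sequence, and let $G_j\subseteq X^m$ be the set of samples that are accurate in this sense for $\nu_j$. Then $w^m(G_j)\ge e^{-um}/2$. If $G_i$ and $G_j$ intersect for some $i<j$, then $\nu_j(\psi\circ f_i)\le\nu_i(\psi\circ f_i)+\gamma\le a+\gamma$, a contradiction. So the sets $G_j$ are disjoint, and $M\le2e^{um}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
By symmetrization and (F4), Lemma~\ref{lem:sample} applies with $m=\lceil Cd/\gamma^2\rceil$. This settles the case $u\le d^*$. It remains to show that every $(u,\gamma)$-separated sequence has $\ln M=O(du/\gamma+dd^*/\gamma^2)$. We sparsify at several scales, as in classical entropy bounds for convex hulls~\cite{BP90}.

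\emph{Rounding.} Let $\Ec$ consist of the sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\Hc$. By (F1), it has VC-dimension $O(d)$ and dual VC-dimension $O(d^*)$. Let $L=\lceil\log_2(16/\gamma)\rceil$. Apply Theorem~\ref{thm:net} with $\eps=2^{-l}$ for $l=1,\dots,L$ in turn, each time discarding the indices for which the resulting set is not a net. We obtain sets $T_l$ of size $O(d4^l)$ and an index set $G$ such that $T_l$ is a $2^{-l}$-net for $\nu_j$ for all $l$ and all $j\in G$, and
\begin{equation}\label{eq:loss}
\ln(M/|G|)\le C\sum_{l\le L}2^l(du+dd^*l^7)=O(du/\gamma+dd^*/\gamma^2).
\end{equation}
Let $\pi_lh\in\Hc$ be a fixed representative of the hypotheses that agree with $h$ on $T_l$, and let $\pi_0h=h_0$ be one fixed hypothesis. By (F1), the map $\pi_l$ takes at most $e^{Cdl}$ values. By the net property,
\begin{equation}\label{eq:round}
\nu_j(\{x:h(x)\ne\pi_lh(x)\})\le2^{-l}\qquad\text{for all }h\in\Hc,\ j\in G,\ 0\le l\le L.
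\end{equation}

\emph{Sparsifying.} Write any $f\in\Cc(\Hc)$ as $\E_{h\sim\mu}[h]$. Then
\[
f=h_0+\sum_{l=1}^Lf^{(l)}+\E_{h\sim\mu}[h-\pi_Lh],\qquad\text{where }f^{(l)}=\E_{h\sim\mu}[\pi_lh-\pi_{l-1}h].
\]
By~\eqref{eq:round}, the last term has $L_1(\nu_j)$-norm at most $2\cdot2^{-L}\le\gamma/8$ for all $j\in G$.

Fix $l$, and let $R_x^\pm=\{h:\pi_lh(x)-\pi_{l-1}h(x)=\pm2\}$, so that $f^{(l)}(x)=2\mu(R^+_x)-2\mu(R_x^-)$. These sets form a family of VC-dimension $O(d^*)$ on $\Hc$. Apply (F3) with $p=2^{-l}$ and $\eta_l=\gamma2^l/(200l^2)\le1/2$. We obtain an average $g^{(l)}$ of $k_l=O(d^*l^52^{-l}/\gamma^2)$ functions of the form $\pi_lh-\pi_{l-1}h$ such that, for every $x$,
\[
|f^{(l)}(x)-g^{(l)}(x)|\le2\eta_l\big(\mu(R_x^+)+\mu(R_x^-)+2\cdot2^{-l}\big).
\]
By~\eqref{eq:round}, the mean of $\mu(R_x^+)+\mu(R_x^-)$ over $x\sim\nu_j$ is at most $3\cdot2^{-l}$. So $\nu_j(|f^{(l)}-g^{(l)}|)\le\gamma/(20l^2)$. The function $g=h_0+\sum_lg^{(l)}$ therefore satisfies $\nu_j(|f-g|)\le\gamma/10+\gamma/8<\gamma/4$, simultaneously for all $j\in G$.

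\emph{Counting.} The logarithm of the number of possible functions $g$ is at most $\sum_lCk_ldl=O(dd^*/\gamma^2)$. If $f_i$ and $f_j$ with $i<j$ in $G$ gave the same $g$, then $\nu_j(|f_i-f_j|)\le\gamma/2$. Since $\psi$ is $1$-Lipschitz, this contradicts separation. Hence $\ln|G|=O(dd^*/\gamma^2)$, and~\eqref{eq:loss} completes the proof.
\end{proof}

\section{From Separation to Generalization}\label{sec:containers}

In this section $w$ is the uniform distribution on $X$, where $|X|=2n$.

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Let $k'=\lceil k\rceil$, and call $f$ \emph{eligible} if $N_X^{\theta/2}(f)\ge k$. We build a list of pairs $(f_i,A_i)$ greedily. While some eligible $f$ exceeds $\theta$ on more than a quarter of every listed $A_i$, append $f$ together with a set of $k'$ points on which $f\le\theta/2$.

Let $\nu_i$ be uniform on $A_i$. Then $\nu_i(\psi\circ f_i)=0$, and $\nu_i(\psi\circ f_j)>\theta/8$ for $j>i$. The reversed list is thus $(\ln(8n/k),\theta/8)$-separated, so the process stops after at most $\exp(\Phi_\psi(\ln(8n/k),\theta/8))$ steps.

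The list does not depend on the coins. Each $|A_i\cap S|$ has mean $k'/2$ and depends on at most $k'$ coins, each of which changes it by at most one. By Hoeffding's inequality, it is below $3k'/8$ with probability at most $e^{-k'/32}$. Suppose this happens for no $i$. Every eligible $f$ is at most $\theta$ on all but $k'/4$ points of some $A_i$, and so $N_S^\theta(f)\ge3k'/8-k'/4\ge k/8$.
\end{proof}

For Lemma~\ref{lem:dev} we need small families of sets that nearly contain the small-margin points of each classifier. We borrow the name \emph{container} from combinatorics~\cite{BMS15,ST15}.

\begin{lemma}\label{lem:container}
Let $Y\subseteq X$, $t\in\R$, $0<\gamma\le1$ and $k\in[1,2n]$. There is a family of at most $\exp(C\Lambda(\ln(8n/k),\gamma))$ subsets of $Y$, each of size at most $k$, such that every $f\in\Cc(\Hc)$ with $N_Y^{t+\gamma}(f)\le k$ has $N^t_{Y\setminus B}(f)\le k/4$ for some $B$ in the family.
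\end{lemma}

\begin{proof}
Start with the family $\{\emptyset\}$. While the conclusion fails for some $f$, call it $f_j$ and add $B_j=\{x\in Y:f_j(x)\le t+\gamma\}$ to the family. Let $A_j=\{x\in Y:f_j(x)\le t\}$. Since the conclusion failed for $f_j$, we have $k/4<|A_j|\le k$ and $|A_j\setminus B_i|>k/4$ for all $i<j$.

Let $\nu_j$ be uniform on $A_j$, and let $\psi(z)=\min\{\gamma,\max\{0,z-t\}\}$. Then $\nu_j\le(8n/k)w$ and $\nu_j(\psi\circ f_j)=0$, while $\nu_j(\psi\circ f_i)>\gamma/4$ for $i<j$. Lemma~\ref{lem:packing} bounds the number of steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Write $\Lambda=\Lambda(\ln(8n/k),\theta)$. For $l\ge0$, put $k_l=4^{-l}k$ and $t_l=\frac\theta4+\frac{\theta}{4(l+1)}$. To each $f$ with $N_X^{\theta/2}(f)\le k$ we assign disjoint sets $B_1,B_2,\dots$ with $|B_l|\le k_{l-1}$, such that at most $k_l$ points outside $B_1\cup\dots\cup B_l$ have $f\le t_l$.

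This holds for $l=0$ by assumption. For step $l$, apply Lemma~\ref{lem:container} once for each history $(B_1,\dots,B_{l-1})$, with $Y$ the complement of their union, $t=t_l$, $\gamma=t_{l-1}-t_l\ge\theta/(8l^2)$ and level $k_{l-1}$. Since $\ln(8n/k_{l-1})\le l\ln(8n/k)$, inequality~\eqref{eq:scale} shows that each history has at most $\exp(Cl^5\Lambda)$ extensions. Over all $f$, the set $B_l$ therefore takes at most $\exp(Cl^6\Lambda)$ values, and none of them depends on the coins. We stop when $k_l<1$. The sets assigned to $f$ then cover every point with $f\le\theta/4$.

Let $\phi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\theta/4,\infty)$, and be linear in between. Let $\xi_x=1$ for $x\in S'$ and $\xi_x=-1$ for $x\in S$. For $B\subseteq X$, put
\[
U_B=\sup_{g\in\Cc(\Hc)}\sum_{x\in B}\xi_x\phi(g(x)).
\]
Since $\phi\circ f$ vanishes outside the disjoint sets $B_l$,
\begin{equation}\label{eq:split}
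N^0_{S'}(f)-N^\theta_S(f)\le\sum_{x\in X}\xi_x\phi(f(x))\le\sum_lU_{B_l}.
\end{equation}

Fix $B$, and split it into the first and the second members of pairs. Within each part the signs $\xi_x$ are independent, so (F4) gives $\E[U_B]\le C\sqrt{d|B|}/\theta\le C\sqrt{|B|\Lambda}$. Moreover, $U_B$ depends on at most $|B|$ coins, each of which changes it by at most $2$. By McDiarmid's inequality and a union bound, with probability at least $1-2^{-l}\delta$, all possible sets $B_l$ satisfy
\[
U_{B_l}\le C\sqrt{4^{-l}k\big(l^6\Lambda+\ln(e/\delta)\big)}.
\]
Insert this in~\eqref{eq:split} and use that $\sum_l2^{-l}l^3$ converges.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We follow the strategy of~\cite{GKLMN19,GKL20}, in which the classifier errs on points that are underrepresented in the sample. Say that $\Hc$ \emph{has $(m,k)$-holes} if there are labeled points $z_0,z_1,\dots,z_m$ such that, for every $A\subseteq\{z_1,\dots,z_m\}$ of size $k\ge1$, some $f\in\Cc(\Hc)$ has margin at most $0$ on $A$ and margin greater than $\theta$ on all the other points $z_i$.

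\begin{lemma}\label{lem:holes}
Suppose $\Hc$ has $(m,k)$-holes and $R=\min\{m/k,1/\tau,n/k\}\ge C$. Then for some distribution $\Dc$, with probability at least $1/2$ over $S\sim\Dc^n$, some $f\in\Cc(\Hc)$ has $\Lc^\theta_S(f)\le\tau$ and
\[
\Lc_\Dc(f)\ge\tau+c\left(\sqrt{\frac{\tau k\ln R}{n}}+\frac{k\ln R}{n}\right).
\]
\end{lemma}

\begin{proof}
Put
\[
v=\tfrac14\ln R,\quad a=\tau n/k,\quad\lambda=a+(\sqrt{av}+v)/32,\quad p=\lambda/n,\quad m'=\lceil8ke^{v+10}\rceil.
\]
For large $R$ we have $m'\le m$ and $m'p=O(R^{1/4}(1+v)/R)\le1/2$. Let $\Dc$ give mass $p$ to each of $z_1,\dots,z_{m'}$ and the remaining mass to $z_0$. Call one of $z_1,\dots,z_{m'}$ \emph{light} if it occurs at most $a$ times in $S$.

Let $b=\lfloor a\rfloor$. The distribution $Q=\Bin(n,b/n)$ has median $b$. Bounding the divergence of each trial by its $\chi^2$-divergence gives
\[
\KL(Q\|\Bin(n,p))\le\frac{2(\lambda-b)^2}{\lambda}\le\frac{4(\lambda-a)^2}{\lambda}+\frac{4(a-b)^2}{\lambda}\le\frac v2+4.
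\]
By (F5), each point is light with probability at least $e^{-v-10}$, so the number of light points has mean at least $8k$. Multinomial counts are negatively associated, so its variance is at most its mean. By Chebyshev's inequality, there are $k$ light points with probability at least $1/2$. Take these as $A$. The corresponding $f$ has $\Lc_S^\theta(f)\le ka/n=\tau$ and $\Lc_\Dc(f)=kp=\tau+(\sqrt{\tau kv/n}+kv/n)/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one class for each term of $\Lambda$ and use the class for the larger term. All labels are $+1$.

\emph{The term $du/\theta$.} On an infinite domain, let $\Hc$ consist of the constant $-1$ and of all hypotheses that equal $-1$ on at most $d-1$ points. Its VC-dimension is at most $d$. If $s$ hypotheses realize all $2^s$ patterns, then each is nonconstant and equals $-1$ on at least $2^{s-1}$ points. So $s\le1+\log_2d\le d^*$.

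Let $q=\lfloor1/(2\theta)\rfloor$ and $k=(d-1)q$. Split a $k$-set $A$ into $q$ blocks of size $d-1$, and let $g$ be the average of the $q$ hypotheses that equal $-1$ exactly on one block. Then $f=(\frac12+\theta)g-(\frac12-\theta)$ lies in $\Cc(\Hc)$. It equals $2\theta$ outside $A$ and is at most $2\theta-1/q\le0$ on $A$. So $\Hc$ has $(m,k)$-holes for every $m$, and Lemma~\ref{lem:holes} applies with $k\ln R\ge cdu/\theta$.

\emph{The term $d\min\{u,d^*\}/\theta^2$.} Take a domain of $m+1=2^{d^*}$ points. Let $\Hc$ consist of the constant $+1$ and $2^{d-1}$ independent uniformly random hypotheses. The sizes of $\Hc$ and of the domain bound the two dimensions by $d$ and $d^*$. Let $k=\lfloor c_1d/\theta^2\rfloor$ for a small constant $c_1$.

Fix a $k$-set $A$, and call a random hypothesis \emph{useful} if $\sum_{x\in A}h(x)\le-8\theta k$. By (F5), applied to binomial distributions as above, this has probability at least $e^{-C(\theta^2k+1)}\ge2^{-d/4}$. By a Chernoff bound, at least $2^{d/2}$ hypotheses are useful, except with probability $\exp(-2^{d/2}/4)$.

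Given which hypotheses are useful, they are independent. By symmetry they have mean at most $-8\theta$ at each point of $A$, and they have mean $0$ elsewhere. By Hoeffding's inequality, their average $g$ is at most $-7\theta$ on $A$ and at least $-\theta$ elsewhere, except with probability $2^{d^*}\exp(-\theta^22^{d/2}/2)$. In that case $f=3\theta+(1-3\theta)g$ is at most $0$ on $A$ and greater than $\theta$ elsewhere.

There are at most $2^{d^*k}$ sets $A$. The assumption $d\ge C\ln(d^*/\theta)$ gives $\theta^22^{d/2}\ge10d^*k$, so by a union bound some outcome of $\Hc$ has $(m,k)$-holes. The assumption $d^*\ge C\ln(d/\theta)$ gives $m/k\ge2^{d^*/2}$. Hence Lemma~\ref{lem:holes} applies with $k\ln R\ge cd\min\{u,d^*\}/\theta^2$.
\end{proof}

\section{Bounds for Every Base Class}\label{sec:every}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
\emph{Lower bound.} For any $m$, pick $2^{m+1}$ distinct hypotheses and a minimal finite set $P$ on which they all differ. Then $|P|\ge m+1$. By minimality, for each $x\in P$, two of the hypotheses differ at $x$ and agree on the rest of $P$. Half their difference lies in $\Cc(\Hc)$, with either sign, since $\Hc$ is closed under negation. On $P$ it equals $\pm1_{\{x\}}$. Averaging such functions shows that $V_\gamma\ge\lfloor1/\gamma\rfloor$.

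Label $P$ by a fixed $h_0\in\Hc$. Let $e_x\in\Cc(\Hc)$ have margin $-1$ at $x$ and margin $0$ on the rest of $P$. For $k=\lfloor1/(4\theta)\rfloor$ and a $k$-set $A\subseteq P$, the classifier
\[
f=2\theta h_0+\frac{1-2\theta}{k}\sum_{x\in A}e_x
\]
has margin at most $0$ on $A$ and margin $2\theta$ on $P\setminus A$. So $\Hc$ has $(m,k)$-holes for every $m$. Lemma~\ref{lem:holes} with $\tau=0$ gives $n\cdot\Err_\Hc(\theta,n)\ge c\ln(\theta n)/\theta$, and $\theta n\ge\sqrt n$.

By definition, $\Hc$ also has $(m,k)$-holes for $m=V_{2\theta}-1$ and every $k\le m$. Take $k=\lfloor m/C\rfloor$, which is positive for small $\theta$. Since $V_{2\theta}=O(d/\theta^2)$ by (F4), Lemma~\ref{lem:holes} applies and gives $n\cdot\Err_\Hc(\theta,n)\ge cV_{2\theta}$.

\emph{Upper bound.} We return to the setting of Section~\ref{sec:prelim}. Let $\psi$ be as in Lemma~\ref{lem:const}, and let $\gamma=\theta/8$ and $u=\ln(8n)$. Given a $(u,\gamma)$-separated sequence, use Theorem~\ref{thm:net} to pass to a subsequence with a common $(\gamma/8)$-net. Let $\pi$ be the corresponding rounding map, as in the proof of Lemma~\ref{lem:packing}.

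Replace each $f_i=\E[h]$ by $\E[\pi h]$. This moves it by at most $\gamma/4$ in $L_1(\nu_j)$ for all remaining $j$, so the subsequence is now $(u,\gamma/2)$-separated. By (F1), the range of $\pi$ cuts $X$ into at most $e^{u'}$ cells, where $u'=Cdd^*\ln(1/\theta)$. The new classifiers are constant on cells. We may therefore move the mass of each $\nu_j$ to one fixed point per cell, and take $w$ uniform on these points. The result is $(u',\gamma/2)$-separated, and hence
\begin{equation}\label{eq:reduce}
\Phi_\psi(u,\gamma)\le C\,\frac{du+dd^*\ln^7(1/\theta)}{\theta}+\Phi_\psi(u',\gamma/2).
\end{equation}

Mendelson and Vershynin~\cite{MV03} show that a class of functions bounded by $1$ has $L_2$-covering number at most $(2/t)^{CF}$ at radius $t\in(0,1)$, under any distribution, where $F$ is its fat-shattering dimension at scale $ct$. We apply this to the $[0,1]$-valued class $\{(2/\theta)\psi\circ f\}$ with $t$ a small constant. Since $\psi$ is monotone and $1$-Lipschitz, $F$ is at most the fat-shattering dimension of $\Cc(\Hc)$ at scale $c\theta$. That dimension is at most $V_{c\theta}$: if $f_b$ realizes the sign pattern $b$ around some thresholds, then $(f_b-f_{-b})/2\in\Cc(\Hc)$ realizes it around zero.

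By symmetrization and Massart's finite class lemma, $m=O(V_{c\theta})$ sample points therefore estimate all means in this class to within $1/16$, with probability at least $1/2$. Lemma~\ref{lem:sample} gives $\Phi_\psi(u',\gamma/2)=O(V_{c\theta}u')$. As $V_{c\theta}=\Omega(1/\theta)$, inequality~\eqref{eq:reduce} becomes
\[
\Phi_\psi(u,\gamma)\le\Gamma:=C\left(\frac{d\ln n}{\theta}+dd^*\ln^7(1/\theta)V_{c\theta}\right).
\]

For $s>0$, apply Lemma~\ref{lem:const} with $k=32(\Gamma+s)$. With probability at least $1-e^{-s}$, every $f$ with $N_S^\theta(f)=0$ has $N^0_{S'}(f)<k$; this is trivial if $k>2n$. By~\eqref{eq:ghost}, with probability at least $1-2e^{-s}$, all such $f$ have $\Lc_\Dc(f)\le(k+1)/n$. Integrating over $s$ gives $n\cdot\Err_\Hc(\theta,n)=O(\Gamma)$.
\end{proof}

\end{document}
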